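\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\SSARC}{\ensuremath{\mathrm{SSARC_qK}}}
\newcommand{\cS}{\mathcal{S}}

\title{A short proof of global convergence for a scalable sequential
adaptive cubic regularization algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm \SSARC{} (Pei et al., arXiv:2503.11254) is a composite-step
cubic regularization method for optimization with equality constraints. Its
authors prove that the constraint violation tends to zero, that the reduced
gradient tends to zero along a subsequence, and that it does so along the
whole sequence under an additional uniform continuity assumption. We give a
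short, self-contained proof of all three statements. One estimate for the
model decrease shows that the accepted steps are square summable, and
optimality then follows from the linear system that defines the step. The
same estimate shows that the squared constraint violation has finite total
variation, and a ratio argument identifies its limit as zero. The proof needs
neither the uniform continuity assumption nor an upper bound on the adaptive
parameter.
\end{abstract}

\noindent\textbf{Keywords:} equality constrained optimization, adaptive cubic
regularization, global convergence

\section{Introduction}\label{sec:intro}

Adaptive cubic regularization (ARC) \cite{CGT11} globalizes Newton's method by
penalizing the cube of the step length. In the variant $\mathrm{ARC_qK}$ of
Dussault et al.\ \cite{DMO24}, the step is selected from approximate solutions
of finitely many shifted Newton systems. For equality constraints, ARC has
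been combined with composite steps (see, e.g., \cite{PSZ23,DO26}). Pei et al.\
\cite{Pei25} brought the two constructions together in the algorithm \SSARC.
Let $c_k$ be the constraint value and $Z_k^Tg_k$ the reduced gradient at
iteration $k$. Their main result \cite[Theorems 1--3]{Pei25} is that
$c_k\to0$ and $\liminf_k\|Z_k^Tg_k\|=0$, and that $\|Z_k^Tg_k\|\to0$ if the
reduced gradient is uniformly continuous along the iterates.

The proof in \cite{Pei25} uses ten lemmas and follows the pattern of
composite-step trust-region theory \cite[Section 15.4]{CGT00}. It has three
stages. Feasibility is obtained by following a rescaled merit function until
the iterates leave a ball around an infeasible point. Thresholds for the
adaptive parameter then give the lower limit of the reduced gradient. Finally,
two interlaced subsequences give the full limit. Later analyses of related
methods are organized similarly. The ball argument reappears in \cite{Pei26},
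while \cite{DO26} first proves a lower limit for the constraint violation and
then upgrades it by uniform continuity.

We replace these stages by direct consequences of the single estimate
\[
 \sum_{k\ \mathrm{successful}}\bigl(\alpha_k\|c_k\|+\|d_k\|^2\bigr)<\infty,
\]
where $d_k$ is the trial step and $\alpha_k$ is the damping factor of its
vertical part. The shifts of \SSARC{} lie in a fixed positive interval, so the
reduced gradient is $O(\|d_k\|)$ for short steps. This gives optimality
without any appeal to feasibility. Short steps also satisfy
$\|d_k\|=O(\alpha_k)$. The increments of $\|c_k\|^2$ are therefore dominated
by the terms of the series, and it only remains to exclude a positive limit.

Three ingredients are known, and we prove them in the form we need. The lower
bound on the model decrease in terms of the shift is from \cite{DMO24}. The
idea of bounding the squared step and the constraint violation together by the
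model decrease comes from line-search SQP theory; see Berahas et al.\
\cite[Lemmas 11 and 12 of the preprint]{BCRZ21}, where the reduced Hessians
are uniformly positive definite. The argument that summable step bounds make
all late iterations successful goes back to Powell \cite{Pow75} and is used
for ARC in \cite{CGT11}. What we add is the comparison of $\|d_k\|$ with
$\alpha_k$, the resulting variation bound, and the observation that these
ingredients then suffice.

Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:conv} contains
the proof, and Section~\ref{sec:concl} comments on its scope. We write
$\|\cdot\|$ for the Euclidean norm and the matrix norm it induces.

\section{Description of the algorithm \SSARC}\label{sec:alg}

The problem is
\[
 \underset{x\in\mathbb{R}^n}{\text{minimize}}\ \ f(x)
 \qquad\text{subject to}\ \ c(x)=0,
\]
with $f:\mathbb{R}^n\to\mathbb{R}$ and $c:\mathbb{R}^n\to\mathbb{R}^p$
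continuously differentiable and $p\le n$. Let $g=\nabla f$, let $J$ be the
Jacobian of $c$, and let $f_k,g_k,c_k,J_k$ be the values at $x_k$. As in the
analysis of \cite[Section 3]{Pei25}, the index $k$ counts all trial steps,
accepted or not, and every $J_k$ has full row rank. The columns of $Z_k$ are
an orthonormal basis of $\ker J_k$. Thus $x_k$ is a KKT point exactly when
$c_k=0$ and $Z_k^Tg_k=0$.

Given a symmetric matrix $B_k$ and an adaptive parameter $\beta_k>0$, the
trial step is $d_k=v_k+Z_ku_k$. The vertical step is $v_k=\alpha_kv_k^c$,
where $v_k^c=-J_k^T(J_kJ_k^T)^{-1}c_k$ and, for a fixed $\theta\in(0,1]$,
\begin{equation}\label{eq:alpha}
 \min\Bigl\{1,\frac{\theta\sqrt{\beta_k}}{\|v_k^c\|}\Bigr\}
 \le\alpha_k\le
 \min\Bigl\{1,\frac{\sqrt{\beta_k}}{\|v_k^c\|}\Bigr\}.
\end{equation}
If $c_k=0$, this is read as $\alpha_k=1$. Since $v_k$ is orthogonal to
$\ker J_k$ and $J_kv_k^c=-c_k$,
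\begin{equation}\label{eq:orth}
 \|d_k\|^2=\|v_k\|^2+\|u_k\|^2,\qquad c_k+J_kd_k=(1-\alpha_k)c_k.
\end{equation}

For the horizontal step $Z_ku_k$, put $g_k^Z=Z_k^T(g_k+B_kv_k)$ and
$B_k^Z=Z_k^TB_kZ_k$. The vector $u_k$ is computed by the CG-Lanczos method
with a shift $\lambda_k$ taken from a fixed finite list. We use only the
following properties, in which $\xi>0$, $\zeta\in(0,1]$, $t\ge1$,
$\lambda_L$ and $\lambda_U$ are constants:
\begin{subequations}\label{eq:hor}
\begin{gather}
 g_k^Z+(B_k^Z+\lambda_kI)u_k=r_k,\qquad r_k^Tu_k=0,\qquad
 \|r_k\|\le\xi\|u_k\|^{1+\zeta},\label{eq:system}\\
 u_k^T(B_k^Z+\lambda_kI)u_k\ge0,\label{eq:curv}\\
 \|u_k\|\le t\lambda_k\beta_k,\label{eq:length}\\
 0<\lambda_L\le\lambda_k\le\lambda_U.\label{eq:shift}
\end{gather}
\end{subequations}
Apart from $r_k^Tu_k=0$, these are contained in \cite[(10)--(12)]{Pei25}. The
orthogonality holds for conjugate gradient iterates started at zero, and it is
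a hypothesis of \cite[Lemma 3]{Pei25}. The proof of that lemma also uses both
bounds in \eqref{eq:shift}.

The merit function is $\phi(x,\mu)=f(x)+\mu\|c(x)\|$, with model
\[
 q_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd+\mu_k\|c_k+J_kd\|.
\]
By \eqref{eq:orth}, the model decrease is
\begin{equation}\label{eq:dq}
 \Delta q_k:=q_k(0)-q_k(d_k)=\mu_k\alpha_k\|c_k\|-w_k,
 \qquad w_k:=g_k^Td_k+\tfrac12d_k^TB_kd_k.
\end{equation}
In this notation the penalty update \cite[(22)--(23)]{Pei25} reads
\begin{equation}\label{eq:mu}
 \mu_k^c=\frac{w_k}{(1-\nu)\alpha_k\|c_k\|},\qquad
 \mu_k=\begin{cases}
 \max\{\mu_k^c,\ \tau_1\mu_{k-1},\ \mu_{k-1}+\tau_2\}
   &\text{if }\mu_{k-1}<\mu_k^c,\\
 \mu_{k-1}&\text{otherwise,}
 \end{cases}
\end{equation}
where we take $\mu_k^c=0$ if $c_k=0$. The step is judged by the ratio
\[
 \rho_k=\frac{\phi(x_k,\mu_k)-\phi(x_k+d_k,\mu_k)}{\Delta q_k}.
\]

\begin{algo}[\SSARC]\label{alg}
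Choose $x_0$, positive numbers $\beta_0,\mu_{-1},\tau_2$, and constants
$0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $0<\nu<1$, $\tau_1>1$.
For $k=0,1,\dots$, until $x_k$ is a KKT point:
\begin{enumerate}
\item Compute $d_k$ satisfying \eqref{eq:alpha} and \eqref{eq:hor}, then
 $\mu_k$ and $\rho_k$.
\item If $\rho_k\ge\eta_1$, set $x_{k+1}=x_k+d_k$. Take
 $\beta_{k+1}=\gamma_2\beta_k$ if $\rho_k>\eta_2$, and
 $\beta_{k+1}=\beta_k$ otherwise.
\item If $\rho_k<\eta_1$, set $x_{k+1}=x_k$ and take
 $\beta_{k+1}\in(0,\gamma_1\beta_k]$.
\end{enumerate}
\end{algo}

In \cite{Pei25} the value in step 3 is found by passing to a larger shift. Our
proof allows any value in the stated interval. Remark~\ref{rem:loop} treats
the nested-loop form in which the method is printed there.

\section{Global convergence}\label{sec:conv}

Like \cite{Pei25}, we consider an infinite run: no $x_k$ is a KKT point, and
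step 1 can always be carried out. Let $\cS=\{k:\rho_k\ge\eta_1\}$ be the set
of successful iterations. We assume the following.
\begin{itemize}
\item[\bf(A1)] $\{f_k\}$ is bounded below, and $\{g_k\}$ and $\{c_k\}$ are
 bounded.
\item[\bf(A2)] $\|c_{k+1}-c_k\|\le L\|x_{k+1}-x_k\|$ for some $L$ and all $k$.
\item[\bf(A3)] $\|B_k\|\le\kappa_B$ for some $\kappa_B$ and all $k$.
\item[\bf(A4)] $\|v_k^c\|\le\kappa_n\|c_k\|$ for some $\kappa_n>0$ and all $k$.
\end{itemize}
Each of these follows from the assumption with the same label in
\cite{Pei25}, where (A2) requires $g$, $c$ and $J$ to be Lipschitz continuous
on an open set containing the iterates. We do not use the uniform continuity
assumption (A5) of that paper, or the bound $\beta_k\le\beta_{\max}$ in
\cite[(34)]{Pei25}. By (A1) and (A4), we can fix $\kappa_g,\kappa_v>0$ with
$\|g_k\|\le\kappa_g$ and $\|v_k^c\|\le\kappa_v$ for all $k$.

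\subsection{Preliminary results}

The first lemma contains the basic estimate.

\begin{lemma}\label{lem:sum}
Under {\rm(A1)}, {\rm(A3)} and {\rm(A4)}, the sequence $\{\mu_k\}$ is
eventually constant, and there is $\kappa_q>0$ such that
\begin{equation}\label{eq:decrease}
 0<\alpha_k\|c_k\|+\|d_k\|^2\le\kappa_q\Delta q_k\qquad\text{for all }k.
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
 \sum_{k\in\cS}\bigl(\alpha_k\|c_k\|+\|d_k\|^2\bigr)<\infty.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:system}, $u_k^Tg_k^Z=-u_k^T(B_k^Z+\lambda_kI)u_k$. Hence
\begin{align*}
 w_k&=g_k^Tv_k+\tfrac12v_k^TB_kv_k+u_k^Tg_k^Z+\tfrac12u_k^TB_k^Zu_k\\
 &=g_k^Tv_k+\tfrac12v_k^TB_kv_k
   -\tfrac12u_k^T(B_k^Z+\lambda_kI)u_k-\tfrac12\lambda_k\|u_k\|^2.
\end{align*}
Apply \eqref{eq:curv}, \eqref{eq:shift} and \eqref{eq:orth}, and then the
bounds $\|v_k\|\le\kappa_v$ and $\|v_k\|\le\kappa_n\alpha_k\|c_k\|$. This
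gives
\begin{equation}\label{eq:w}
 w_k+\tfrac12\lambda_L\|d_k\|^2
 \le\kappa_g\|v_k\|+\tfrac12(\kappa_B+\lambda_L)\|v_k\|^2
 \le K\alpha_k\|c_k\|,
\end{equation}
where $K=\kappa_n\bigl(\kappa_g+\tfrac12(\kappa_B+\lambda_L)\kappa_v\bigr)$.
In particular $\mu_k^c\le K/(1-\nu)$. By \eqref{eq:mu}, the penalty parameter
changes only when it is below this bound, and then it grows by at least
$\tau_2$. So $\mu_k$ equals a constant $\bar\mu$ for all large $k$.

We have $w_k\le(1-\nu)\mu_k\alpha_k\|c_k\|$. This follows from
$\mu_k\ge\mu_k^c$ if $c_k\ne0$, and from \eqref{eq:w} if $c_k=0$. Thus
\eqref{eq:dq} and \eqref{eq:w} give
\[
 \nu\mu_{-1}\alpha_k\|c_k\|\le\Delta q_k,\qquad
 \tfrac12\lambda_L\|d_k\|^2\le K\alpha_k\|c_k\|-w_k
 \le\Bigl(\frac{K}{\nu\mu_{-1}}+1\Bigr)\Delta q_k,
\]
which is the upper bound in \eqref{eq:decrease}. The strict inequality holds
because $\alpha_k>0$, and $c_k=0$, $d_k=0$ would make $x_k$ a KKT point by
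\eqref{eq:system}.

For large $k$, the difference $\phi(x_k,\bar\mu)-\phi(x_{k+1},\bar\mu)$ is at
least $\eta_1\Delta q_k$ if $k\in\cS$, and is zero otherwise. Since
$\phi(x_k,\bar\mu)\ge f_k$ is bounded below,
$\sum_{k\in\cS}\Delta q_k<\infty$. Now \eqref{eq:sum} follows from
\eqref{eq:decrease}.
\end{proof}

The second lemma shows that the damping factor $\alpha_k$ controls the whole
step, including its horizontal part.

\begin{lemma}\label{lem:alpha}
Under {\rm(A1)} and {\rm(A4)}, there is $M>0$ such that
\begin{equation}\label{eq:compare}
 \min\{1,\ \beta_k+\|d_k\|\}\le M\alpha_k\qquad\text{for all }k.
\end{equation}
In particular, $\|d_k\|\le M\alpha_k$ whenever $\|d_k\|\le1$. If
$\sum_{k\in\cS}\alpha_k<\infty$, then $\{x_k\}$ converges, $\beta_k\to0$ and
$d_k\to0$.
\end{lemma}

\begin{proof}
Let $a=\min\{1,\theta/\kappa_v\}$ and $M=\kappa_v+(1+t\lambda_U)/a$. By
\eqref{eq:alpha},
$\alpha_k\ge a\min\{1,\sqrt{\beta_k}\}\ge a\min\{1,\beta_k\}$.
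If $\beta_k\ge1$, then $M\alpha_k\ge1$. Otherwise $\beta_k\le\alpha_k/a$, and
\eqref{eq:length} and \eqref{eq:shift} give
\[
 \beta_k+\|d_k\|\le\beta_k+\kappa_v\alpha_k+t\lambda_U\beta_k\le M\alpha_k.
\]
This proves \eqref{eq:compare}.

Suppose that $\sum_{k\in\cS}\alpha_k<\infty$. Then $M\alpha_k<1$ for all but
finitely many $k\in\cS$, so $\sum_{k\in\cS}(\beta_k+\|d_k\|)<\infty$ by
\eqref{eq:compare}. Hence $\{x_k\}$ converges. Summing the inequalities
$\beta_{k+1}\le\gamma_2\beta_k$ for $k\in\cS$ and
$\beta_{k+1}\le\gamma_1\beta_k$ for $k\notin\cS$, we get, for every $N$,
\[
 (1-\gamma_1)\sum_{k=0}^N\beta_k\le\beta_0+\gamma_2\sum_{k\in\cS}\beta_k.
\]
So $\beta_k\to0$, and $\|d_k\|\le\sqrt{\beta_k}+t\lambda_U\beta_k\to0$ by
\eqref{eq:alpha} and \eqref{eq:length}.
\end{proof}

\subsection{Feasibility}

We can now prove \cite[Theorem 1]{Pei25}.

\begin{theorem}\label{thm:feas}
Under {\rm(A1)--(A4)}, $\lim_{k\to\infty}c_k=0$.
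\end{theorem}

\begin{proof}
By \eqref{eq:sum}, all but finitely many $k\in\cS$ have $\|d_k\|\le1$, and
hence $\|d_k\|\le M\alpha_k$. For these $k$, (A2) gives
\[
 \bigl|\|c_{k+1}\|^2-\|c_k\|^2\bigr|
 \le2L\|c_k\|\|d_k\|+L^2\|d_k\|^2
 \le2LM\alpha_k\|c_k\|+L^2\|d_k\|^2.
\]
The right side is summable over $\cS$ by \eqref{eq:sum}, and $c_{k+1}=c_k$ for
$k\notin\cS$. Therefore $\|c_k\|$ has a limit.

Suppose that the limit is positive. Then $\sum_{k\in\cS}\alpha_k<\infty$ by
\eqref{eq:sum}. By Lemma~\ref{lem:alpha}, $\beta_k\to0$ and the segments
$[x_k,x_k+d_k]$ shrink to a single point. The mean value inequality gives
$|\phi(x_k+d_k,\mu_k)-q_k(d_k)|\le\omega_k\|d_k\|$, where
\[
 \omega_k=\max_{y\in[x_k,x_k+d_k]}
 \bigl(\|g(y)-g_k\|+\mu_k\|J(y)-J_k\|\bigr)+\tfrac12\kappa_B\|d_k\|.
\]
Since $g$ and $J$ are continuous and $\{\mu_k\}$ is bounded, $\omega_k\to0$.
For large $k$ we have $\|d_k\|\le M\alpha_k$, so \eqref{eq:decrease} yields
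\[
 |1-\rho_k|=\frac{|\phi(x_k+d_k,\mu_k)-q_k(d_k)|}{\Delta q_k}
 \le\frac{\kappa_q\omega_k\|d_k\|}{\alpha_k\|c_k\|}
 \le\frac{\kappa_qM\omega_k}{\|c_k\|}\longrightarrow0.
\]
Thus all late iterations are successful, and the positive sequence
$\{\beta_k\}$ is eventually nondecreasing. This contradicts $\beta_k\to0$.
\end{proof}

\subsection{Optimality}

The next theorem contains both \cite[Theorem 2]{Pei25} and
\cite[Theorem 3]{Pei25}. Its proof is independent of
Theorem~\ref{thm:feas}.

\begin{theorem}\label{thm:opt}
Under {\rm(A1)}, {\rm(A3)} and {\rm(A4)}, $\lim_{k\to\infty}\|Z_k^Tg_k\|=0$.
\end{theorem}

\begin{proof}
The system in \eqref{eq:system} can be written as
$Z_k^Tg_k=r_k-Z_k^TB_kd_k-\lambda_ku_k$. Since $\|u_k\|\le\|d_k\|$,
\begin{equation}\label{eq:grad}
 \|Z_k^Tg_k\|\le\bigl(\xi\|d_k\|^{\zeta}+\kappa_B+\lambda_U\bigr)\|d_k\|.
\end{equation}
If $\cS$ is finite, then $d_k\to0$ by Lemma~\ref{lem:alpha}, and we are done.
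If $\cS$ is infinite, then \eqref{eq:sum} and \eqref{eq:grad} give
$\|Z_k^Tg_k\|\to0$ along $\cS$. Every $x_k$ equals $x_s$, where $s$ is the
first index in $\cS$ with $s\ge k$. Then $\|Z_k^Tg_k\|=\|Z_s^Tg_s\|$, because
both are the length of the projection of $g(x_s)$ onto $\ker J(x_s)$. So the
whole sequence tends to zero.
\end{proof}

This completes the convergence proof. The two remarks below relate it to
details of the formulation in \cite{Pei25}.

\begin{remark}
Condition (10c) of \cite{Pei25} also requires
$\lambda_k\beta_k\le t\|u_k\|$, which we have not used. With \eqref{eq:shift}
and \eqref{eq:sum}, it implies $\sum_{k\in\cS}\beta_k^2<\infty$, and so it
forces infinitely many rejected steps. Theorems~\ref{thm:feas}
and~\ref{thm:opt} also cover runs in which every late step is accepted.
\end{remark}

\begin{remark}\label{rem:loop}
The pseudocode \cite[Algorithm 2]{Pei25} places rejected trials in an inner
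loop that moves up the finite list of shifts, so an infinite run has infinite
$\cS$. Read literally, it differs in three ways from the iteration analyzed
there and above. None of them affects the theorems.

(a) The vertical step is kept after a rejection. As $\beta_k$ decreases, the
lower bound in \eqref{eq:alpha} and $\alpha_k\le1$ persist, but
$\|v_k\|\le\sqrt{\beta_k}$ may fail. We used this bound only to get $v_k\to0$
in the last line of Lemma~\ref{lem:alpha}. Here $v_k=v_s$ for the next
successful index $s$, and $\|v_s\|\le\|d_s\|\to0$ by \eqref{eq:sum}.

(b) The update \eqref{eq:mu} may start from the penalty parameter of the last
successful trial. Then $\mu_k$ is still bounded, at least
$\max\{\mu_{-1},\mu_k^c\}$, and eventually constant on $\cS$. These are the
only properties of $\mu_k$ that we used.

(c) The update of $\beta$ after a success may start from its value before the
inner loop. Then every vertical step is computed with a parameter at least
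$\beta_0$, so $\inf_k\alpha_k>0$. Lemma~\ref{lem:sum} and the case of infinite
$\cS$ in Theorem~\ref{thm:opt} do not depend on how $\beta$ is updated, and
\eqref{eq:sum} now gives $c_k\to0$ directly.
\end{remark}

\section{Conclusions}\label{sec:concl}

The global convergence of \SSARC{} follows from the summability estimate
\eqref{eq:sum} and the two step comparisons \eqref{eq:compare} and
\eqref{eq:grad}. Both the constraint violation and the reduced gradient tend
to zero along the whole sequence, under weaker hypotheses than those of
\cite{Pei25}. As in that paper, the result concerns runs in which a suitable
shift is always available, and it relies on the bounds \eqref{eq:shift} built
into the method. We make no claim about methods such as those of
\cite{PSZ23,DO26}, which do not restrict the shift to a fixed interval.

\end{document}
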